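# Variance Reduction on a Compact Domain: The Exponent Is $3-13/d+O(d^{-2})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known bound for finding an $\varepsilon$-stationary point of a smooth non-convex sum of $n$ functions, with high probability on a compact set $\mathcal D\subset\mathbb R^d$, is $\tilde O(\varepsilon^{-3}\wedge\sqrt n\,\varepsilon^{-2})$ gradient evaluations. This paper shows that the bound can be improved polynomially in every fixed dimension, and determines the improvement up to $O(d^{-2})$ in the exponent. For $n\ge\varepsilon^{-2}$, the optimal exponent of $1/\varepsilon$ lies between $3-13/d$ and $3-13/d+111/d^2$. For $n\le\varepsilon^{-2+30/d}$, the optimal complexity is $(\sqrt n\,\varepsilon^{-2})^{1-4/d+O(d^{-2})}$. The upper bounds come from a recursive gradient method that remembers its estimates, and they hide no factor depending on $d$. The lower bounds hold for all randomized algorithms, with every component smooth and Lipschitz.

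***Keywords:*** variance-reduced method, non-convex optimization, high-probability bound, oracle complexity

## 1 Introduction

We study the minimization of
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathcal D,$$
where $\mathcal D\subset\mathbb R^d$ is compact and the $f_i$ are smooth but need not be convex. The task is to return, with probability at least $1-\delta$, a point that is stationary up to an error $\varepsilon$.

Zhong, Li and Lahiri (2024) proved that their method Prob-SARAH does this with
$$\tilde O\big(\varepsilon^{-3}\wedge\sqrt n\,\varepsilon^{-2}\big)\tag{1}$$
gradient evaluations. They treat compactness as a technical device, and they measure (1) against the best rates in expectation. Those rates are optimal for unconstrained problems in high dimension.

The lower bounds behind this optimality do not cover a compact domain. The hard instance of Arjevani et al. (2023) is a chain of about $1/\varepsilon$ orthogonal links of unit length, so its solution lies at distance $\varepsilon^{-1/2}$ from the start. In the finite-sum instance of Peng, Tang and Jia (2026), the distance is about $n^{1/4}$. Both instances also need a growing dimension. For a given set $\mathcal D$, it is therefore unclear whether (1) is the right answer.

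We show that it is not, and we compute the correction. Compactness helps in two ways. A long trajectory must return to regions where the sampling error has already been estimated. Moreover, a sublevel set is either large enough to be found by sampling or small enough to be explored completely. Our lower bounds show that these two effects account for the entire gain, to first order in $1/d$.

### 1.1 Related Works

- **Variance-Reduced Methods and High-Probability Bounds:** The recursive estimator is due to Nguyen et al. (2017). Fang et al. (2018) obtained the rate (1), and Li et al. (2021) gave a simple method attaining it in expectation. High-probability analyses include Zhong et al. (2024) and Luo et al. (2026). Our estimator draws on nested variance reduction (Zhou, Xu and Gu, 2020), tree-structured recursive estimators (Arora et al., 2023) and multilevel parametric integration (Heinrich, 2001). Its tree is indexed by location rather than by time.

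- **Lower Bounds:** Arjevani et al. (2023) proved $\Omega(\varepsilon^{-3})$ under mean-squared smoothness. Peng et al. (2026) proved $\Omega(n+\sqrt n\,\varepsilon^{-2})$ under individual smoothness, and list fixed dimension as an open direction. Hiding a signal in slightly biased coins is a standard device (Agarwal et al., 2012), which we also use.

- **Exact Gradients in Fixed Dimension:** Vavasis (1993) improved on gradient descent on the cube by starting from the best point of a grid. Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023) sharpened his results. The recent preprint arXiv:2612.42959 studies randomized algorithms with an exact oracle in fixed dimension, and we claim no novelty for the noiseless case $n=1$. We borrow the random warm start of Aldous (1983) and the idea of a hidden descending path in a background that slopes the other way (Vavasis, 1993; Aaronson, 2006; Hubáček and Yogev, 2017).

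### 1.2 Our Contributions

- **A faster method in every dimension:** We propose Atlas-SARAH, which improves both terms of (1) polynomially for each fixed $d$. Its constants and logarithmic factors do not depend on $d$.

- **Lower bounds on a fixed compact domain:** We prove lower bounds that match these exponents up to $O(d^{-2})$. The hard instances satisfy the assumptions made for Prob-SARAH.

- **The status of the dimension-free rate:** Letting $d$ grow shows that the exponents in (1) are the best dimension-free ones, even on a ball of unit diameter with smooth and Lipschitz components.

### 1.3 Notation

The norm is Euclidean, $B(x,r)$ is a closed ball, and $\Pi$ is the projection onto $\mathcal D$. We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbol $\tilde O$ hides an absolute constant and a fixed power of $\log(1/(\varepsilon\delta))$.

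## 2 Atlas-SARAH Algorithm

Throughout, $\mathcal D$ is convex with diameter at most 1. Put $\rho_j=2^{-j}$.

An *atlas* of depth $J$, with batch sizes $b_0,\dots,b_J$, is a tree of points called anchors. Each anchor $p$ stores a number $\phi(p)$ and a vector $\nu(p)$, which define the affine model
$$P_p(y)=\phi(p)+\langle\nu(p),y-p\rangle .$$
The root is an arbitrary $x_0\in\mathcal D$ at level 0. It has $\phi(x_0)=0$, and $\nu(x_0)$ is the average of $\nabla f_i(x_0)$ over $b_0$ independent uniform indices. The tree grows only when it is used.

**Algorithm 1** (Request at $x\in\mathcal D$).

1. For $j=1,\dots,J$, if no level-$j$ anchor is within $\rho_j$ of $x$, do the following.
   - Add $p=x$ at level $j$, as the child of a level-$(j-1)$ anchor $q$ within $\rho_{j-1}$ of $x$.
   - Draw $b_j$ fresh independent pairs $(i,U)$, uniform on $\{1,\dots,n\}\times[0,1]$. Averaging over them, store
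$$\nu(p)=\nu(q)+\operatorname{avg}\big[\nabla f_i(p)-\nabla f_i(q)\big],$$
$$\phi(p)=P_q(p)+\operatorname{avg}\big\langle\nabla f_i(q+U(p-q))-\nabla f_i(q),\,p-q\big\rangle .$$
2. Return the model of a level-$J$ anchor within $\rho_J$ of $x$.

We keep two atlases. The *gradient atlas* stores only $\nu$, and uses the full sum whenever $b_j\ge n$. The *value atlas* estimates $f-f(x_0)$, also from gradients alone.

The routine **Descend**$(x)$ repeats the following step at most $T$ times. It requests $\nu$ at $x$ from the gradient atlas and sets $u=\Pi(x-\nu)-x$. If $\|u\|\le3\varepsilon/4$, the whole algorithm stops and outputs $x$. Otherwise $x$ is replaced by $x+\varepsilon u/(2\|u\|)$.

Fix a resolution $r$, and let $X$ be a maximal subset of $\mathcal D$ with pairwise distances greater than $r$. The *cells* $\mathcal D\cap B(z,r)$, $z\in X$, cover $\mathcal D$. Two cells are *adjacent* if their centers are within $2r$. To *score* a cell, request a model at $z$ from the value atlas, and record its minimum $\hat f(z)$ over the cell and a minimizer $y(z)$. Each cell is scored at most once.

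**Algorithm 2** (Atlas-SARAH). If $r>1$, run Descend$(x_0)$. Otherwise:

1. Score $K$ independent uniformly random cells. Let $z_1$ have the least score, $\lambda=\hat f(z_1)$.
2. Run Descend$(y(z_1))$. Let $z_2$ be a cell containing the last iterate.
3. Call a cell *low* if its score is below $\lambda-12r^2$. Find the connected component of low cells containing $z_2$ by breadth-first search. Let $z_3$ have the least score in it.
4. Run Descend$(y(z_3))$.

The algorithm outputs $x_0$ if it would score more than $N$ cells, if $z_2$ is not low, or if it finishes without an output. The parameters are given in Appendix C.

## 3 Theoretical Results

### 3.1 Technical Assumptions

**Assumption 3.1** (Compact domain). The set $\mathcal D\subset\mathbb R^d$ is compact and convex, has non-empty interior, and has diameter at most 1.

**Assumption 3.2** (Smooth components). Each $f_i$ is 1-smooth on $\mathcal D$ and satisfies $\|\nabla f_i\|\le1$ there.

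A point is *$\varepsilon$-stationary* if
$$\mathcal G(x):=\|x-\Pi(x-\nabla f(x))\|\le\varepsilon .$$
Under the projection assumption of Zhong et al. (2024), $\mathcal G(x)$ and $\|\nabla f(x)\|$ agree within a factor of 3; see Appendix A.

An oracle call at $(x,i)$ returns $f_i(x)$ and $\nabla f_i(x)$. Let $\mathrm{Comp}(\varepsilon,\delta)$ be the least number of calls with which some randomized algorithm finds an $\varepsilon$-stationary point with probability at least $1-\delta$ on every instance. It depends on $n$ and $\mathcal D$.

### 3.2 Main Results on Complexity

**Theorem 3.1** (Upper bound). *Let $d\ge4$, $n\ge1$ and $\varepsilon,\delta\in(0,1/2]$. Put*
$$q_d=3-\frac{13d-20}{d^2+7d-12},\qquad Q=\big(\sqrt n\,\varepsilon^{-2}\big)^{1-\frac4{d+8}}\wedge\varepsilon^{-q_d}.$$
*Under Assumptions 3.1 and 3.2, Atlas-SARAH uses $\tilde O(Q)$ gradient evaluations and no function values. Its output is $\varepsilon$-stationary with probability at least $1-\delta$.*

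For $d<4$ the theorem holds with $d$ replaced by 4. Since $q_4=2$, the cost for $d\le4$ is $\tilde O(\varepsilon^{-2})$, the price of estimating a single gradient by sampling.

**Theorem 3.2** (Lower bound). *There are absolute constants $d_0$ and $C_0$ with the following property. Fix $\mathcal D$ as in Assumption 3.1, and let $\varepsilon$ be small enough in terms of $\mathcal D$.*

1. *If $d\ge14$ and $n\ge\varepsilon^{-2}$, then*
$$\mathrm{Comp}(\varepsilon,1/2)\ge\frac{\varepsilon^{-3+13/d}}{2\log^3(1/\varepsilon)}.$$
2. *If $d\ge d_0$ and $1\le n\le\varepsilon^{-2+30/d}$, then*
$$\mathrm{Comp}(\varepsilon,1/2)\ge\big(\sqrt n\,\varepsilon^{-2}\big)^{1-4/d-C_0/d^2}.$$

The two exponents for $n\ge\varepsilon^{-2}$ differ by
$$q_d-\Big(3-\frac{13}d\Big)=\frac{111d-156}{d(d^2+7d-12)}\le\frac{111}{d^2}.$$

| $d$ | 4 | 10 | 22 | 50 | 100 |
|---|---|---|---|---|---|
| Exponent in (1) | 3 | 3 | 3 | 3 | 3 |
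| Theorem 3.1 | 2 | 2.304 | 2.575 | 2.778 | 2.880 |
| Theorem 3.2 | – | – | 2.409 | 2.740 | 2.870 |

**Corollary 3.1.** *Fix $\gamma\ge0$ and $\delta\le1/2$, and let $n=\lceil\varepsilon^{-\gamma}\rceil$. For all sufficiently large $d$ and every $\mathcal D\subset\mathbb R^d$ as in Assumption 3.1, every limit point of $\log\mathrm{Comp}(\varepsilon,\delta)/\log(1/\varepsilon)$ as $\varepsilon\to0$ equals*
$$\begin{cases}(2+\gamma/2)(1-4/d)+O(d^{-2}),&\gamma<2,\\[2pt] 3-13/d+O(d^{-2}),&\gamma\ge2,\end{cases}$$
*with an absolute constant in the error term.*

In particular, no smaller power of the expression in (1) is a valid bound in all dimensions.

**Remark 3.1.** Run Atlas-SARAH successively with accuracies $2^{-k}$ and failure probabilities $\delta/(2k^2)$. With probability at least $1-\delta$, this single run meets the bound of Theorem 3.1 for all $\varepsilon$ at once. Thus the improvement is compatible with $\varepsilon$-semi-independence in the sense of Zhong et al. (2024).

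### 3.3 Proof Sketch

We explain the number 13 for large $n$ and $d$, where $Q$ is close to $\varepsilon^{-3}$.

There are about $r^{-d}$ cells. After $Q$ cells have been sampled, only about $r^{-d}/Q$ cells lie below the best one. These can all be explored if $r^{-d}\approx Q^2$. The remaining decrease of $f$ is then at most of order $r^2\approx\varepsilon^{12/d}$.

The descent therefore follows a path of length $\ell\approx r^2/\varepsilon$. Entering a new region of diameter $h$ costs $(h/\varepsilon)^2$ samples, and at most $(\ell/h)\wedge h^{-d}$ such regions are entered. The worst scale is $h\approx\varepsilon^{1/d}$. The total cost is
$$hr^2\varepsilon^{-3}\approx\varepsilon^{-3+(1+12)/d}.$$

The lower bound realizes both constraints in one instance. A thin descending tube winds through $h^{-d}$ regions. In each region it widens into a randomly placed chamber with a small exit. The only cheap clue to the exit is a slope buried in sampling noise, and reading it costs about $(h/\varepsilon)^2$ calls. The chambers are too small for later ones to be found by guessing.

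For smaller $n$, we place a smaller instance of the same kind inside each chamber and repeat. The main technical task is to do this without creating any other stationary point.

## 4 Conclusion

On a compact domain in fixed dimension, the standard variance-reduced rate is polynomially suboptimal, and we have identified the leading term of the gap. Our bounds do not determine the $d^{-2}$ term of the exponent. They also leave the $1/d$ term open in the window $\varepsilon^{-2+30/d}<n<\varepsilon^{-2}$. Finally, the results concern oracle calls only. Atlas-SARAH stores many anchors, and we do not know whether its rate is possible with little memory.

## Appendix A. Remarks on the Assumptions

**Normalization.** Suppose the diameter is $d_1$, the smoothness constant is $L$ and the gradient bound is $\alpha_M$. Rescaling gives Assumptions 3.1 and 3.2, with $\varepsilon$ replaced by $\varepsilon/(Ld_1\vee\alpha_M)$. Unlike Zhong et al. (2024), we require $\mathcal D$ to be convex.

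**The gradient norm.** Zhong et al. (2024) assume that $f$ has a smooth extension whose value is not increased by $\Pi$. Let $x^+=\Pi(x-\nabla f(x))$. Their assumption and 1-smoothness give
$$f(x)-\|\nabla f(x)\|\,\mathcal G(x)-\tfrac12\mathcal G(x)^2\le f(x^+)\le f(x)-\tfrac12\|\nabla f(x)\|^2 .$$
Hence $\mathcal G(x)\le\|\nabla f(x)\|\le(1+\sqrt2)\,\mathcal G(x)$.

When $\mathcal D$ is a ball, our hard instances are globally smooth, and are radial and increasing outside a smaller concentric ball. They therefore satisfy this assumption and have an interior minimizer.

## Appendix B. Technical Lemmas

**Lemma B.1** (Pinelis, 1994, Theorem 3.5). *If $Z_1,\dots,Z_b$ are independent mean-zero vectors with $\|Z_k\|\le B$, then*
$$\mathbb P\Big(\Big\|\frac1b\sum_kZ_k\Big\|\ge t\Big)\le2\exp\Big(-\frac{bt^2}{2B^2}\Big).$$

We also use the usual volume bound. A ball of radius $R$ in $\mathbb R^d$ contains at most $(1+2R/\rho)^d$ points at pairwise distances greater than $\rho$.

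The next lemma folds a long cylinder into a small ball. Its constants depend only on $m$. Let $\mathcal K=\{x\in\mathbb R^{m+1}:\|x-x_1e_1\|\le x_1\}$.

**Lemma B.2.** *Let $m\ge2$, $h>0$ and let $M\ge1$ be an integer. There are numbers $S\asymp hM^{1/m}$ and $t_*\ge5(M+3)h$, a smooth unit-speed curve $\Gamma$ in $\mathbb R^{m+1}$, and linear isometries $R(t):\mathbb R^m\to\Gamma'(t)^\perp$ with the following properties. Put $\alpha=\langle e_1,\Gamma\rangle$ and*
$$\Phi(t,y)=\Gamma(t)+R(t)y,\qquad t\in\mathbb R,\quad\|y\|\le4h.$$

1. *The map $\Phi$ is injective, and $R'(t)y=\omega(t,y)\Gamma'(t)$ for a scalar $|\omega|\le1/2$. Also $\Gamma'',R'=O(1/h)$ and $R''=O(1/h^2)$.*
2. *For $t\le5h$, $\Phi$ is the identity. For $t\ge t_*-5h$, it is a rigid motion with $\Gamma'=e_1$.*
3. *Everywhere, $\alpha'\gtrsim S/(Mh)$.*
4. *The image of $\{t\ge4h\}$ lies in $\mathcal K$. The image of $\{-4h\le t\le t_*+4h\}$ lies in $B(0,S/4)$.*

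*In particular, $D\Phi$ and its inverse are $O(1)$, and $D^2\Phi=O(1/h)$.*

*Proof.* Let $k=\lceil M^{1/m}\rceil$. Take the lattice path that follows the first axis from $-\infty$ to $(4mk,0)$, visits each point of $\{4mk\}\times\{0,\dots,k-1\}^m$ once, and leaves in direction $e_1$. Parametrize it by arc length $u$, with $u=0$ at the origin.

Convolve the path with an even smooth probability density supported in $[-1/10,1/10]$, and add the drift $k^{1-m}ue_1$. The resulting curve has speed between $1/\sqrt2$ and $2$, and bounded higher derivatives. Its points at parameters $u,u'$ are at distance $\gtrsim|u-u'|\wedge1$. The drift does not harm this bound, because the first coordinate of the path is non-decreasing.

Dilate by $K_0h$, for a large constant $K_0$, and reparametrize by arc length to obtain $\Gamma$. Let $t_*$ correspond to one lattice step after the last corner. Define $R$ by parallel transport, $R'=-\Gamma'(\Gamma'')^{\top}R$, starting from the standard frame on the initial ray. The total drift up to $t_*$ is $O(hk)$. With $S$ a large multiple of $hk$, all claims except injectivity follow directly.

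Suppose $\Phi(t,y)=\Phi(t',y')=x$. Then $\|\Gamma(t)-\Gamma(t')\|\le8h$, so $|t-t'|=O(h)$ with a constant independent of $K_0$. Between $t$ and $t'$, the function $\|x-\Gamma(\cdot)\|^2$ has second derivative $2-O(1/K_0)>0$. Both endpoints are critical points, so $t=t'$ and $y=y'$. ∎

## Appendix C. Proof of Theorem 3.1

Subtract a constant so that $f(x_0)=0$. Set
$$r=15Q^{-\frac2{d+4}},\quad K=\big\lceil Q^{\frac d{d+4}}\big\rceil,\quad N=\big\lceil K(1+\log(2/\delta))\big\rceil,\quad T=\lceil300r^2/\varepsilon^2\rceil .$$
Since $Q\le\varepsilon^{-3}$, we have $r\ge\varepsilon$. Put $w=6r^2$. The two atlases have the following depths and tolerances.

- Gradient atlas: $\varepsilon/16<\rho_J\le\varepsilon/8$ and $t_j=\varepsilon/(8(J+1))$.
- Value atlas, used when $r\le1$: $r\le\rho_J<2r$ and $t_j=r^2/(5(J+1)\rho_j)$.

In both, take $b_j=\lceil32\rho_j^2t_j^{-2}\log(2/\delta')\rceil$. Here $\delta'=\delta/(4(2T+N)(J_g+1))$, and $J_g$ is the depth of the gradient atlas.

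**Proposition C.1** (Accuracy). *With probability at least $1-\delta/2$, the following hold for all requests.*

1. *A gradient request at $x$ returns $\nu$ with $\|\nu-\nabla f(x)\|\le\varepsilon/4$.*
2. *A value request at $x$ returns a model within $w$ of $f$ on $\mathcal D\cap B(x,r)$.*

*Proof.* Condition on the past when a level-$j$ anchor $p$ with parent $q$ is created. Then $\|p-q\|\le2\rho_j$. The two averages in Algorithm 1 are unbiased for
$$\nabla f(p)-\nabla f(q)\qquad\text{and}\qquad f(p)-f(q)-\langle\nabla f(q),p-q\rangle .$$
Their centered summands are bounded by $4\rho_j$ and $8\rho_j^2$, respectively.

By Lemma B.1, their errors $e_p$ and $e_p'$ satisfy $\|e_p\|\le t_j$ and $|e'_p|\le2\rho_jt_j$, each with failure probability at most $\delta'$. The same holds at the root, where $e'_{x_0}=0$. There are at most $(2T+N)(J_g+1)$ anchors, so all these bounds hold with probability at least $1-\delta/2$.

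Let $p_0,\dots,p_J$ be the branch ending at the returned anchor. The error of a gradient request is at most $\rho_J+\sum_jt_j\le\varepsilon/4$.

For a value request, telescoping gives
$$P_{p_J}(y)-f(p_J)-\langle\nabla f(p_J),y-p_J\rangle=\sum_{j=0}^J\big(e'_{p_j}+\langle e_{p_j},y-p_j\rangle\big).$$
For $y\in B(x,r)$ we have $\|y-p_j\|\le3\rho_j$, so the right side is at most $r^2$ in absolute value. Also $\|y-p_J\|\le3r$, so the Taylor remainder is at most $9r^2/2$. ∎

**Descent.** Work on the event of Proposition C.1. If Descend outputs $x$, then $\mathcal G(x)\le\varepsilon$ because $\Pi$ is non-expansive.

If it takes a step, the projection inequality $\langle\nu,u\rangle\le-\|u\|^2$ gives $\langle\nabla f(x),u/\|u\|\rangle\le-\varepsilon/2$. The step stays in $\mathcal D$, and
$$f\big(x+\tau u/\|u\|\big)\le f(x)-\tau\varepsilon/4,\qquad0\le\tau\le\varepsilon/2 .$$
Thus $f$ never exceeds its starting value along the polygonal path. A call of Descend that gives no output lowers $f$ by at least $T\varepsilon^2/8>6w$. This is impossible when $r>1$, since $f$ varies by at most 1 on $\mathcal D$. Assume from now on that $r\le1$.

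**Few cells are low.** Let $\underline f(z)$ be the minimum of $f$ on the cell of $z$. Every scored cell satisfies
$$|\hat f(z)-\underline f(z)|\le w,\qquad f(y(z))\le\hat f(z)+w .$$
Order the cells by $\underline f$, and put $N_0=(3/r)^d\log(2/\delta)/K$. Since $|X|\le(3/r)^d$, the sample in Step 1 contains one of the first $\lceil N_0\rceil$ cells with probability at least $1-\delta/2$.

Every sampled cell has $\underline f\ge\lambda-w$, whereas every low cell has $\underline f<\lambda-w$. Hence there are at most $N_0$ low cells. Each cell is adjacent to at most $5^d$ cells, counting itself. So Step 3 scores at most $5^dN_0\le K\log(2/\delta)$ cells, and the cap $N$ is not exceeded.

**The algorithm stops.** Suppose Step 2 gives no output. Its last iterate has value less than $\lambda+w-6w$. Therefore $\hat f(z_2)<\lambda-4w$, so $z_2$ is low and $f(y(z_3))<\lambda-3w$.

The path in Step 4 stays below $\lambda-3w$. Every cell that it meets would therefore be low when scored. These cells form a connected family containing $z_3$, so they all belong to the component found in Step 3. Along the path,
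$$f\ge\hat f(z_3)-w\ge f(y(z_3))-2w .$$
A decrease of more than $6w$ is impossible, so Step 4 gives an output.

**Cost.** Anchors at a level of radius $\rho$ are more than $\rho$ apart, so there are at most $(3/\rho)^d$ of them. Each atlas has $O(\log(1/\varepsilon))$ levels.

In the value atlas an anchor costs $\tilde O(\rho^4/r^4)$, and a level has at most $N$ anchors. Because $d\ge4$,
$$\big((3/\rho)^d\wedge N\big)\rho^4r^{-4}\le81N^{1-4/d}r^{-4}=\tilde O(Q).$$

In the gradient atlas an anchor costs $\tilde O(n\wedge\rho^2\varepsilon^{-2})$. The two descent paths have total length at most $\ell=T\varepsilon=O(r^2/\varepsilon)$, so they create at most $2+\ell/\rho$ anchors per level. We have
$$\frac\ell\rho\Big(n\wedge\frac{\rho^2}{\varepsilon^2}\Big)\le\frac{\ell\sqrt n}\varepsilon,\qquad 3^d\rho^{2-d}\wedge\ell\rho\le3^{\frac d{d-1}}\ell^{\frac{d-2}{d-1}} .$$
The gradient atlas therefore costs
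$$\tilde O\Big((n\wedge\varepsilon^{-2})+\Big[\frac{\sqrt n\,r^2}{\varepsilon^2}\wedge\Big(\frac{r^2}\varepsilon\Big)^{\frac{d-2}{d-1}}\varepsilon^{-2}\Big]\Big).$$

Substitute $r^2=225Q^{-4/(d+4)}$. The first expression in brackets is $O(Q)$ when $Q=(\sqrt n\,\varepsilon^{-2})^{(d+4)/(d+8)}$. The second is $O(Q)$ when $Q=\varepsilon^{-q_d}$. Finally, $n\wedge\varepsilon^{-2}\le Q$, because $q_d\ge2$ and $(d+4)/(d+8)\ge2/3$. ∎

## Appendix D. Proof of Theorem 3.2

Here $d$ is fixed and $\Lambda=\log(1/\varepsilon)$. It suffices to argue along an arbitrary sequence of admissible pairs $(\varepsilon,n)$ with $\varepsilon\to0$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $d$ and $\mathcal D$, except those appearing in exponents, which are absolute.

We work at a large scale and shrink the instance at the end. A noise level $\sigma\ge\varepsilon^{-1/d^2}$ and a threshold $\mu\le1$ are fixed during each construction.

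### D.1 Mazes

**Definition D.1.** An $(s,\rho,\eta,C)$-*maze* in $\mathbb R^m$, with $1\le\rho=o(s)$, consists of a random secret, a target $c\in B(0,s/2)$ determined by the secret, and samples
$$G_i(y)=H_i(y)+\langle v_i,y\rangle,\qquad i=1,2,\dots$$
The pairs $(H_i,v_i)$ are i.i.d. given the secret. Denote the conditional means by $g$, $\bar H$ and $\bar v$. We require the following, for a constant $\kappa\in(1,2]$.

- **(M1)** Each $H_i$ is $O(1)$-smooth and vanishes outside $B(0,3s)$. Everywhere, $|\bar H|=O(\eta)$, $\|\bar v\|=O(1)$ and $\|\nabla G_i-\nabla g\|=O(\sigma)$.
- **(M2)** We have $\|\nabla g(y)\|\gtrsim\mu$ whenever $\|y\|\le\kappa s$ and $\|y-c\|\ge\rho$. On each of the annuli $s\le\|y\|\le\kappa s$ and $\rho\le\|y-c\|\le\kappa\rho$, the derivative of $g$ in the direction away from the center of that annulus is $\gtrsim\mu$.
- **(M3)** A query $(y,i)$ returns $H_i(y)$, $\nabla H_i(y)$ and $v_i$. Any algorithm making at most $C$ queries has probability $o(1)$ of querying a point of $B(c,4\rho)$.

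We call $\eta$ the *depth* and $C$ the *cost*. A maze is *noiseless* if all its samples equal their mean.

**Proposition D.1** (Base maze). *Let $m\ge11$ and $\mu=\sigma^{-10/m^2}$. There is a maze in $\mathbb R^m$ with*
$$s=\sigma^{1-3/m},\qquad\rho=\sigma^{1-5/m},\qquad\eta=\sigma,\qquad C=\sigma^2/\Lambda .$$
*There is also a noiseless maze with the same $s,\rho,\eta$ and with $C=1$.*

*Proof.* Let $u=\mu s\ge\rho$ and $Z=10u\mathbb Z^m\cap B(0,s/4)$, so that $|Z|\asymp\mu^{-m}$. The secret consists of independent uniform points $z_*\in Z$ and $w\in B(0,1)$. The target $c=z_*+uw$ has density $O(s^{-m})$.

Let $p_l(x)$ range over $1,x_1,\dots,x_m,\|x\|^2$, and write
$$\|x-w\|^2-25=\sum_l\theta_lp_l(x),\qquad|\theta_l|\le25 .$$
Let $\psi$ be smooth, radial and non-increasing, equal to 1 on $B(0,2)$ and to 0 outside $B(0,4)$. Let $\zeta_0$ be a smooth cutoff, equal to 1 on $B(0,2)$ and to 0 outside $B(0,3)$. Define
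$$H_i(y)=\frac{\|y\|^2}{2s}\,\zeta_0\Big(\frac ys\Big)+u^2\sum_{z\in Z}\sum_l\xi_{i,z,l}\,(\psi p_l)\Big(\frac{y-z}u\Big),\qquad v_i=\sigma\xi_i .$$
The $\xi_{i,z,l}$ and the coordinates of $\xi_i$ are conditionally independent signs, with
$$\mathbb E\,\xi_{i,z,l}=\frac\mu\rho\,\theta_l\mathbf 1\{z=z_*\},\qquad\mathbb E\,\xi_i=-\frac c{s\sigma}.$$
Terms with different $z$ have disjoint supports, and $|\bar H|=O(s^2/\rho)=O(\sigma)$. So (M1) holds.

On $B(0,2s)$, up to an additive constant,
$$g(y)=\frac{\|y-c\|^2}{2s}+\frac\mu\rho\,\psi\Big(\frac{y-z_*}u\Big)\big(\|y-c\|^2-25u^2\big).$$
On the support of the bump, the last factor is non-positive and the bump is non-increasing along rays from $c$. The derivative of $g$ away from $c$ is therefore at least
$$\|y-c\|\Big(\frac1s+\frac{2\mu}\rho\,\psi\Big(\frac{y-z_*}u\Big)\Big).$$
This is at least $2\mu$ when $\rho\le\|y-c\|\le u$, and at least $\mu$ when $\|y-c\|\ge u$. On the outer annulus the bump vanishes and the outward derivative is at least $1/2$. This proves (M2) with $\kappa=2$.

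For (M3), let a query $(y,i)$ reveal $\xi_i$ and the signs $\xi_{i,z,l}$ of the site $z$, if any, whose bump covers $y$. Compare the true experiment with the one in which all signs are fair. In the fair experiment the queries are independent of the secret. They hit $B(c,4\rho)$ with probability
$$O\big(C(\rho/s)^m\big)=O(C/\sigma^2)=o(1).$$

A fair sign has Kullback–Leibler divergence $O(a^2)$ from a sign with mean $a\in[-1/2,1/2]$. In the fair experiment, the expected number of queries at the site $z_*$ is at most $C/|Z|$. By the chain rule, the divergence of the fair experiment from the true one, averaged over the secret, is
$$O\big(C\sigma^{-2}+C|Z|^{-1}\mu^2\rho^{-2}\big)=O\big(C\sigma^{-2}+C\mu^m\rho^{-2}\big)=O(C/\sigma^2)=o(1).$$
Pinsker's inequality gives (M3).

For the noiseless maze, replace every sample by its mean. A single query is independent of $c$. ∎

### D.2 Chaining Mazes

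**Proposition D.2.** *Take an $(s,\rho,\eta,C)$-maze in $\mathbb R^m$, with $m\ge2$, $\eta\ge\sigma$ and $C\ge1$. Suppose $M\ge\Lambda$ and $\rho'\ge1$ satisfy*
$$\Lambda M\eta\le(\rho\wedge\rho')^2,\qquad MC\lesssim\Big(\frac\eta{s\vee\rho'}\Big)^m.\tag{2}$$
*Then there is an $(s',\rho',\eta',C')$-maze in $\mathbb R^{m+1}$ with $v_i=0$ and*
$$s'\asymp\eta M^{1/m},\qquad\eta'=\Lambda M\eta,\qquad C'=MC/\Lambda .$$
*It has the same $\sigma$ and $\mu$, and it is noiseless if the given maze is.*

*Proof.* Rounding $M$ up affects only constants, so we take $M$ to be an integer. Put $h=\eta$ and $W=\Lambda Mh$. By (2), $s\vee\rho'=o(h)$. Apply Lemma B.2, and set $s'=S$ and $\lambda=W/S$. Then
$$\lambda\ge\lambda\alpha'\gtrsim\Lambda .\tag{3}$$

**Step 1: the background.** Fix a function $A$ on $\mathbb R^{m+1}$ that is positively homogeneous of degree one, smooth and positive away from 0, and equal to $x_1$ on $\mathcal K$. Its derivative away from the origin is $A(x)/\|x\|\gtrsim1$.

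Call the image of $\Phi$ the tube, and use the coordinates $(t,y)$ there. Let $\zeta(y)=\zeta_0(y/h)$, and define
$$\tilde A=A\circ\Phi-\zeta(y)\langle e_1,R(t)y\rangle .$$
The correction vanishes on the two straight parts of the tube. For $t\ge4h$, Lemma B.2 gives
$$\tilde A=\alpha+(1-\zeta)\langle e_1,Ry\rangle,\qquad\partial_t\tilde A=\alpha'\big(1+(1-\zeta)\omega\big)\ge\alpha'/2 .\tag{4}$$

**Step 2: the path.** Take $M$ independent copies of the given maze, with samples $(H_{j,i},v_{j,i})$, means $g_j$ and targets $c_j$. Let $a_1=0$, and let $a_2,\dots,a_{M+1}$ be independent and uniform in $B(0,h)$. The new secret consists of these points and the $M$ old secrets.

Fix a smooth function $b$ that equals 1 on $[0,1]$, equals 0 on $[\kappa,\infty)$, and has $b'<0$ in between. By compactness,
$$b'(\tau)=o(1)\quad\Longrightarrow\quad b(\tau)=o(1)\ \text{ or }\ b(\tau)=1-o(1).\tag{5}$$
Write $b[p,\varrho](y)=b(\|y-p\|/\varrho)$.

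For $1\le j\le M$, *stage $j$* is the interval $5jh\le t<5(j+1)h$, divided into five segments of length $h$. On each segment, $\Theta(t)$ denotes a fixed smooth increasing step from 0 to 1, flat at both ends and rescaled to that segment. Define a profile $\beta(t,y)$ and a switch $\chi_j(t)$ as follows.

1. *Widen:* $\beta=b[a_j,(1-\Theta)\rho+\Theta s]$ and $\chi_j=0$.
2. *Switch on:* $\beta=b[a_j,s]$ and $\chi_j=\Theta$.
3. *Wall:* $\beta=(1-\Theta)\,b[a_j,s]+\Theta\,b[a_j+c_j,\rho]$ and $\chi_j=1$.
4. *Switch off:* $\beta=b[a_j+c_j,\rho]$ and $\chi_j=1-\Theta$.
5. *Move:* $\beta=b[(1-\Theta)(a_j+c_j)+\Theta a_{j+1},\rho]$ and $\chi_j=0$.

Outside stage $j$, set $\chi_j=0$. For $t\le5h$, let $\beta=b(D_0/\rho)$, where $D_0$ is the distance to the ray $\{(t,0):t\ge0\}$.

Choose constants $1<\kappa_0<\kappa_1<\kappa_2<\kappa$ with $b(\kappa_2)\ge3/4$, and put $\varrho_*=\rho'/\kappa_1$. After stage $M$, keep the center at $a_{M+1}$ and change the radius from $\rho$ to $\varrho_*$ over one further segment. From then on let $\beta=b(D/\varrho_*)$, where $D$ is the distance in the coordinates $(t,y)$ to the ray $\{(t,a_{M+1}):t\le t_*\}$. The new target is $c'=\Phi(t_*,a_{M+1})$.

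The profile is supported in $\|y\|<2h$. In the tube, define
$$F_i=\lambda\big[(1-\beta)\tilde A-\beta(\alpha+S)\big]+\sum_{j=1}^M\chi_j(t)\big[H_{j,i}(y-a_j)+\zeta(y)\langle v_{j,i},y\rangle\big].\tag{6}$$
Outside the tube, let $F_i=\lambda A$. The new samples are $\zeta_0(x/S)F_i(x)$. Let $F$ be the conditional mean of $F_i$.

**Step 3: proof of (M1).** Write $\underline\rho=\rho\wedge\rho'$. The profile has gradient $O(1/\underline\rho)$ and is $O(1/\underline\rho^2)$-smooth. It equals 1 on $B(0,\rho)$, which removes the singularity of $A$. Since $W\lesssim\underline\rho^2$ and $\underline\rho\le h$, the first term of (6) is $O(1)$-smooth with gradient $O(h)$.

At each $t$, at most one switch is non-zero. By (M1) for the given maze, and since $s,\sigma\le h$, the bracket multiplying it has the following properties.

- It is $O(1)$-smooth, with gradient $O(h)$ and value $O(h^2)$.
- Its mean is $O(h)$.
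- Its deviation from the mean has gradient $O(\sigma)$ and value $O(\sigma h)$.

The switches vary at scale $h$, and $D^2\Phi=O(1/h)$. Hence $F_i$ is $O(1)$-smooth in the original coordinates, and $\|\nabla F_i-\nabla F\|=O(\sigma)$.

Also $|F|=O(W)$ on $B(0,3S)$. The final cutoff acts only where $F_i=\lambda A$, and it preserves these bounds.

**Step 4: proof of (M2).** Gradient norms in the two coordinate systems are comparable. We go through all regions.

*Background.* Outside the tube, and where $t\le5h$ and $\beta=0$, we have $\nabla F=\lambda\nabla A$, which has norm $\gtrsim\lambda$. The condition on the annulus $S\le\|x\|\le2S$ holds because $F=\lambda A$ there. Where $t\ge5h$ and $\|y\|\ge2h$, (3) and (4) give $\partial_tF\ge\lambda\alpha'/2-O(1)\gtrsim\Lambda$.

*Entrance.* Where $t\le5h$ and $\beta>0$,
$$\nabla F/\lambda=(1-\beta)\nabla A-\beta e_1-(A+t+S)\nabla\beta .$$
Suppose $\|\nabla F\|\le1$. Then $S\|\nabla\beta\|=O(1)$, so (5) applies. If $\beta=1-o(1)$, then $\partial_t\beta\ge0$ gives $\partial_tF\le-\lambda/2$. If $\beta=o(1)$, the derivative of $F$ away from the origin is $\gtrsim\lambda$, because $\beta$ is non-increasing along rays from the origin. Both cases contradict $\|\nabla F\|\le1$.

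In the remaining regions $t\ge5h$ and $\|y\|\le2h$, so
$$\nabla_yF=-\lambda(2\alpha+S)\nabla_y\beta+\sum_j\chi_j\nabla g_j(y-a_j),\tag{7}$$
$$\partial_tF=\lambda\alpha'(1-2\beta)-\lambda(2\alpha+S)\partial_t\beta+O(1).\tag{8}$$
On the support of $\beta$ we have $\lambda(2\alpha+S)\asymp W$.

Wherever $\chi_j>0$ and $\nabla_y\beta\ne0$, the point $y-a_j$ lies in one of the two annuli of the $j$-th maze, and $-\nabla_y\beta$ points away from the center of that annulus. By (M2) for that maze, the two terms of (7) cannot cancel.

*Segments other than walls, up to $t_*$.* Here $\beta=b[p(t),\varrho(t)]$, with $\|p'\|+|\varrho'|=O(1)$ and $\varrho\le h$. So $|\partial_t\beta|=O(\|\nabla_y\beta\|)$.

Suppose $\|\nabla F\|\le1$. By (7), $W\|\nabla_y\beta\|=O(1)$. Hence $|b'|=O(h/W)=o(1)$, and (5) gives $|1-2\beta|\ge1/2$. Now (8) and (3) give $|\partial_tF|\gtrsim\Lambda$, a contradiction.

*Walls.* If $\|y-a_j\|\ge\kappa s$ or $\|y-a_j-c_j\|\le\rho$, then $\beta$ is 0 or 1, respectively, and $\partial_t\beta=0$. So $|\partial_tF|\gtrsim\Lambda$. At all other points, (7) and (M2) for the $j$-th maze give $\|\nabla_yF\|\gtrsim\mu$.

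*Exit.* For $t\ge t_*-5h$,
$$\nabla F/\lambda=(1-2\beta)e_1+(2\alpha+S)\,|b'|\,\nabla D/\varrho_* .\tag{9}$$
Let $t\ge t_*$ and $\|x-c'\|\ge\rho'$, so that $\beta\le b(\kappa_1)<1$. If $\|\nabla F\|\le1$, then (9) and (5) force $\beta=o(1)$. Since $\partial_tD\ge0$, we get $\partial_tF\ge\lambda/2$, a contradiction.

It remains to check the annulus $\kappa_1\varrho_*\le\|x-c'\|\le\kappa_2\varrho_*$. Let $e=(x-c')/\|x-c'\|$. Where $D>0$ we have $\langle\nabla D,e\rangle=D/\|x-c'\|$, so the second term of (9) is non-negative in direction $e$.

- If $D\ge\kappa_0\varrho_*$, that term contributes $\gtrsim S/\varrho_*\to\infty$ and dominates the first.
- If $D<\kappa_0\varrho_*$, then $\langle e_1,e\rangle\le-\sqrt{1-\kappa_0^2/\kappa_1^2}$ and $1-2\beta\le-1/2$. The first term then contributes $\gtrsim1$.

This proves (M2) with the new constant $\kappa_2/\kappa_1$.

**Step 5: proof of (M3).** Fix an algorithm making at most $C'=MC/\Lambda$ queries. For some stage $j$, the expected number of queries in the part of the tube belonging to that stage is at most $C/\Lambda$. So the algorithm makes more than $C$ such queries with probability at most $1/\Lambda$.

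Define truncated functions $F_i^\circ$ by changing (6) as follows.

- On the wall of stage $j$, replace $\beta$ by $(1-\Theta)b[a_j,s]$.
- After that wall, replace $\beta$ by 0.
- Delete the terms $H_{l,i}$ with $l>j$.

The functions $F_i^\circ$ do not depend on $a_{j+1},\dots,a_{M+1}$.

Let $p(t)$ be the center of the profile, taken to be $a_l+c_l$ on the wall of stage $l$. Let $t^\circ$ be the time in the last segment of stage $j$ at which $\Theta=1/2$. Define two subsets of the tube.

- $U$ consists of the points from the start of that wall up to time $t^\circ$ with $\|y-p(t)\|\le2\rho$.
- $V$ consists of the points with $t>t^\circ$ and $\|y-p(t)\|\le4(s\vee\rho')$.

Outside $U\cup V$, the functions $F_i$ and $F_i^\circ$ have the same values and gradients. The true and truncated runs therefore coincide up to and including the first query in $U\cup V$. Also $B(c',4\rho')\subset V$.

For $t>t^\circ$, some $a_l$ with $l>j$ has coefficient at least $1/2$ in $p(t)$. This $a_l$ is independent of the truncated run and of the other terms in $p(t)$. By (2), the truncated run queries $V$ with probability at most
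$$C'\big(8(s\vee\rho')/h\big)^m=O(1/\Lambda).$$

To handle $U$, simulate the truncated run using oracle access to the $j$-th maze, and generate everything else internally.

- For a query in the first four segments of stage $j$, query the maze at $(y-a_j,i)$. This suffices to compute the answer.
- For a query in the fifth segment with $t\le t^\circ$, the answer does not depend on the maze. Query the maze anyway, at the point $(y-\Theta a_{j+1})/(1-\Theta)-a_j$.

A query in $U$ produces a maze query in $B(c_j,4\rho)$. By (M3) for the given maze, this happens within the first $C$ stage-$j$ queries with probability $o(1)$.

Adding the three probabilities, the true run enters $U\cup V$ with probability $o(1)$. ∎

### D.3 From a Maze to a Finite Sum

**Proposition D.3.** *Take an $(s,\rho,\eta,C)$-maze in $\mathbb R^d$ produced by Proposition D.2, with $s/\mu=o(1/\varepsilon)$. Suppose that it is noiseless or that $n\ge\Lambda^2\sigma^2/\mu^2$. Then $\mathrm{Comp}(\varepsilon,1/2)\ge C-1$ for small $\varepsilon$.*

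*Proof.* Translate $\mathcal D$ so that $B(0,5a)\subset\mathcal D$ for some $a>0$. Let $\Psi(y)=(\|y\|-s)_+^2$ and
$$f_i(x)=c_0\,(a/s)^2\,(H_i+\Psi)(sx/a),\qquad1\le i\le n .$$
For a small constant $c_0$, every realization satisfies Assumption 3.2.

Apply Lemma B.1 at each point of a $(\mu/\Lambda)$-net of $B(0,3s)$, which can be taken to have $e^{O(\Lambda)}$ points. Together with smoothness, this shows that with probability $1-o(1)$,
$$\sup_y\Big\|\frac1n\sum_{i=1}^n\nabla H_i(y)-\nabla g(y)\Big\|=o(\mu).$$
In the noiseless case the left side is zero.

Since $g$ is $O(1)$-smooth and $|g|=O(\eta)$ on $\mathbb R^d$, we have $\|\nabla g\|=O(\sqrt\eta)$. This is $o(s)$, because $\eta\le\rho^2$ by (2). Thus $\Psi$ dominates for $\|y\|\ge\kappa s$, and it adds to the outward derivative on $s\le\|y\|\le\kappa s$. By (M2), $\|\nabla f(x)\|\gtrsim\mu/s$ unless $sx/a\in B(c,\rho)$. For small $\varepsilon$ this lower bound exceeds $\varepsilon$.

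Suppose $\mathcal G(x)\le\varepsilon$. If $\|x\|>4a$, then $x-\nabla f(x)$ lies on the segment from 0 to $x$. If $\|x\|\le4a$, then $\Pi(x-\nabla f(x))$ is an interior point of $\mathcal D$. In both cases $\mathcal G(x)=\|\nabla f(x)\|$.

So a successful output corresponds to a point of $B(c,\rho)$. Count the output as one more query and apply (M3). ∎

### D.4 Choice of Parameters

**Proof of Theorem 3.2, part 1.** Let $m=d-1$ and $\sigma=\varepsilon^{-1+1/d}$, so that $\sigma^{1+1/m}=1/\varepsilon$. Apply Proposition D.2 to the noisy base maze, with
$$\rho'=\rho,\qquad M=\sigma^{1-10/m}/\Lambda .$$
Condition (2) holds because $\Lambda M\eta=\rho^2$ and $MC\le\sigma^3=(\eta/s)^m$. The resulting maze has
$$s'/\mu\asymp\sigma^{1+1/m}\Lambda^{-1/m}=o(1/\varepsilon),\qquad C'=\sigma^{3-10/m}/\Lambda^3=\varepsilon^{-3+13/d}/\Lambda^3 .$$
Since $m>10$, we have $n\ge\sigma^{2+2/m}\ge\Lambda^2\sigma^2/\mu^2$. Proposition D.3 completes the proof. ∎

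**Proof of Theorem 3.2, part 2.** Write $E=1/\varepsilon$ and $Q_0=\sqrt n\,E^2\in[E^2,E^3]$. All mazes below have dimension $m\ge d-O(\log d)$. For large $d$, the threshold therefore satisfies $\mu\ge E^{-11/d^2}$.

*The base.* If $\sqrt n\ge E^{13/d^2}$, use the noisy base maze with $\sigma=\sqrt n\,E^{-12/d^2}$. Then $n\ge\Lambda^2\sigma^2/\mu^2$. Otherwise use the noiseless base maze with $\sigma=E^{1/d^2}$. In both cases,
$$\sqrt n\,E^{-14/d^2}\le C/\eta\le\sqrt n .$$
Each use of Proposition D.2 divides $C/\eta$ by $\Lambda^2$. So every maze below satisfies
$$\sqrt n\,E^{-15/d^2}\le C/\eta\le\sqrt n .\tag{10}$$

*Increasing the depth.* Call a maze in $\mathbb R^m$ *regular* if
$$s\lesssim\eta^{1-3/m},\qquad\rho\ge\eta^{3/4},\qquad C\le\eta^2 .$$
The base mazes are regular. Given a regular maze and $\theta\in[1+10/d,\,5/4]$, apply Proposition D.2 with $M=\eta^{\theta-1}/\Lambda$ and $\rho'=\eta^{1-3/m}$. Condition (2) holds because $\eta^\theta\le\eta^{3/2}$ and $MC\le\eta^3$.

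The new maze has depth $\eta^\theta$. It is regular, because for large $d$,
$$1+\frac{\theta-1}m\le\theta\Big(1-\frac3{m+1}\Big),\qquad1-\frac3m\ge\frac{3\theta}4,\qquad\theta+1\le2\theta .$$

We aim for the depth
$$\eta_*=E^{1-25/d^2}(EQ_0)^{-1/d}\ge E^{1-5/d}.$$
Since $E^{1/d^2}\le\sigma\le E^{1-15/d}$, the ratio $\tau=\log\eta_*/\log\sigma$ lies in $[1+10/d,\,d^2]$. Let $k$ be the least integer with $(5/4)^k\ge\tau$. Then $k=O(\log d)$, and $\theta=\tau^{1/k}$ lies in the allowed range.

Start from the base maze in dimension $d-2-k$ and iterate $k$ times. This gives a regular maze in $\mathbb R^{d-2}$ with depth $\eta_*$. Denote its cost by $C_*$.

*The last two dimensions.* Apply Proposition D.2 with
$$M_1=Q_0^{1/(d-3)},\qquad\rho_1=\eta_*(M_1C_*)^{-1/(d-2)} .$$
Condition (2) holds by regularity, by the choice of $\rho_1$, and because $\Lambda M_1\le\eta_*^{1/2}$. We obtain an $(s_1,\rho_1,\eta_1,C_1)$-maze in $\mathbb R^{d-1}$ with
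$$\eta_1=\Lambda M_1\eta_*,\qquad\eta_1/s_1\gtrsim M_1^{1-1/(d-2)}=Q_0^{1/(d-2)} .$$

Apply Proposition D.2 once more, with $\rho'=\rho_1$ and $M_2=\rho_1^2/(\Lambda\eta_1)\in[\Lambda,E]$. The first part of (2) is an equality. The second holds because, by (10),
$$M_2C_1\le\sqrt n\,\rho_1^2\le Q_0\lesssim(\eta_1/s_1)^{d-1}.$$

The final maze lies in $\mathbb R^d$ and has depth $\rho_1^2$. Its size $s_2$ satisfies
$$s_2/\mu\lesssim\Lambda\,\eta_*(EQ_0)^{1/(d-3)}E^{11/d^2}\le\Lambda E^{1-1/d^2}=o(E),$$
where we used $(EQ_0)^{1/(d-3)-1/d}\le E^{13/d^2}$.

By (10), $C_*\le\sqrt n\,E=Q_0/E$. Hence
$$\rho_1\ge E^{1-O(d^{-2})}(EQ_0)^{-1/d}(Q_0/E)^{-1/d}=E^{1-O(d^{-2})}Q_0^{-2/d}.$$
Using (10) again, the cost of the final maze is at least
$$\sqrt n\,E^{-15/d^2}\rho_1^2\ge Q_0^{\,1-4/d-O(d^{-2})}.$$
Proposition D.3 completes the proof. ∎
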